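# Dominance by least action for nonlinear and time-varying single-delay equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roots of maximal multiplicity are known to be dominant for several linear time-invariant delay equations. For retarded equations with one delay and all coefficients free, this paper traces that property to the principle of least action, and extends it to equations that have no characteristic function. Consider a Lagrangian of order $n$ with bounded Hessian, uniformly convex in the highest derivative, whose two-point problem over a delay interval is uniformly nondegenerate. Exactly one single-delay equation of order $n$ admits all its extremals as solutions. We prove that the set of extremals attracts all solutions, globally and exponentially, if and only if the extremals minimize the action over delay intervals. The equation may be nonlinear, time-dependent and vector-valued. The delay may vary arbitrarily between two positive bounds, provided that the delayed time never decreases. Consequently, the known designs with a real root of multiplicity $2n$, or with double complex roots, keep their decay rate under all such delays when their coefficients are evaluated at the current delay. Applications to resonators and nonlinear oscillators are given.

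## 1. Introduction

This paper deals with retarded equations with one delay,

$$y^{(n)}(t)=F\bigl(t,x(t-\tau(t)),x(t)\bigr),\qquad x=Jy:=(y,y',\dots,y^{(n-1)}),\tag{1}$$

where $y(t)\in\mathbb R^d$, the function $F$ may be nonlinear, and the delay may depend on time. Initial conditions are taken in the Sobolev space $H^n(-\tau(0),0)$.

When (1) is scalar, linear and time-invariant, its asymptotic behavior is governed by the roots of the quasipolynomial

$$\Delta(s)=s^n+\sum_{k=0}^{n-1}a_ks^k+e^{-s\tau}\sum_{k=0}^{n-1}\alpha_ks^k\tag{2}$$

(see Hale and Verduyn Lunel, 1993). The coefficients can be used to prescribe $2n$ roots, after which infinitely many other roots are beyond the designer's control. Such a design succeeds when the prescribed roots are *dominant*, that is, rightmost.

High multiplicity often guarantees this, a property called *multiplicity-induced dominance* (MID). Mazanti et al. (2021) proved that a real root of (2) of multiplicity $2n$ is strictly dominant. Boussaada et al. (2022) treated delayed polynomials of other degrees, including the neutral case, and Fueyo et al. (2022) treated first-order equations with two delays. The starting point of the present work is Mazanti et al. (2020). They showed that, for $n=2$, any two nonreal conjugate numbers can be assigned as double roots and are then strictly dominant, whatever the delay.

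These proofs locate the zeros of a Kummer function or follow roots in the complex plane, so they require a characteristic function. Freezing the parameters does not help in general: an equation that is stable for every constant delay in an interval can be unstable when the delay moves in that interval (Louisell, 2001). For nonlinear equations, attracting finite-dimensional families of solutions are classical when the delay is small (Driver, 1968; Chicone, 2003), and prescribed dynamics can be realized near an equilibrium (Faria and Magalhães, 1995). Our aim is a global criterion that is both necessary and sufficient. We first define dominance without reference to roots.

**Definition 1.** Let $\mathcal E$ be a set of solutions of (1). For a solution $y$, let

$$D(t)=\inf_{\bar y\in\mathcal E}\|y-\bar y\|_{H^n(t-\tau(t),\,t)}.$$

The set $\mathcal E$ is *dominant* if there are $C,\beta>0$ such that every solution satisfies

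$$D(t)\le Ce^{-\beta t}D(0),\qquad t\ge0.\tag{3}$$

For the modes of roots of (2) on the imaginary axis, this is strict dominance in the usual sense. Roots on another line $\operatorname{Re}s=\sigma_0$ are brought to the axis by the substitution $y=e^{\sigma_0t}\tilde y$.

After this substitution, the modes prescribed by Mazanti et al. (2021, 2020) are the solutions of $y^{(2n)}=0$ and of $(d^2/dt^2+\theta^2)^2y=0$. These are the Euler–Lagrange equations of $\frac12(y^{(n)})^2$ and $\frac12(y''+\theta^2y)^2$. We therefore prescribe the extremals of a general Lagrangian $L(t,y,\dots,y^{(n)})$ and ask two questions.

**(Q1)** Is there an equation (1) of which all extremals of $L$ are solutions?

**(Q2)** When do the extremals form a dominant set?

Theorem 2 answers both, for Lagrangians with bounded Hessian that are uniformly convex in $y^{(n)}$, and for delays between two positive bounds with $t-\tau(t)$ nondecreasing. If the two-point problem over delay intervals is uniformly nondegenerate, the equation in (Q1) exists and is unique. The extremals are then dominant exactly when they minimize the action over these intervals. This can be tested on the second variation along one extremal, over one interval.

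The proof compares the recent past of a solution with the extremal that has the same endpoint data. The difference of their actions never increases, and its decrease controls the motion of that extremal.

The variational tools are those of Weierstrass and Jacobi (see Gelfand and Fomin, 1963). For $L=\frac12|y^{(n)}|^2$, the difference of actions is the remainder in the Bessel–Legendre inequality of Seuret and Gouaisbaut (2015). Related uses of optimality appear in Gramian stabilization (Kleinman, 1970) and in pursuit along shortest paths (Bruckstein, 1993; Gekhtman, 2016). One part of the proof uses a zero-counting argument in the spirit of Mallet-Paret and Sell (1996).

Section 2 states and proves the main result. Section 3 contains applications, together with examples showing that neither the variational structure nor the monotonicity of $t-\tau(t)$ can be dropped.

## 2. Main result

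### 2.1 Setting and statement

Let $N=nd$ and $u=y^{(n)}$, so that $x'=Ax+Bu$, where $A$ is the block shift and $B=(0,\dots,0,I)^\top$. The *action* of $y$ on $[a,b]$ is $\int_a^bL(t,x,u)\,dt$. We write $\nabla^2L$ for the Hessian in $(x,u)$.

**(H1)** The function $L:\mathbb R\times\mathbb R^N\times\mathbb R^d\to\mathbb R$ and its first two derivatives in $(x,u)$ are continuous. Moreover, $\|\nabla^2L\|\le M$ and $L_{uu}\ge\mu I$ for some $M,\mu>0$.

An *extremal* is a solution $y$ of the Euler–Lagrange equation, which we take in the form

$$x'=Ax+Bu,\qquad p'=L_x-A^\top p,\qquad L_u=B^\top p.\tag{4}$$

By (H1), the last equation determines $u=U(t,z)$, where $z=(x,p)$. Then (4) becomes $z'=X(t,z)$, with $\partial_zU$ and $\partial_zX$ continuous and bounded. The flow is thus global and $C^1$. From now on, $\mathcal E$ is the set of extremals. Along an extremal, every $v\in H^n(a,b)$ satisfies

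$$\int_a^b\bigl(L_x\cdot Jv+L_u\cdot v^{(n)}\bigr)dt=\bigl[p\cdot Jv\bigr]_a^b.\tag{5}$$

The *second variation* along an extremal is

$$Q(v,\tilde v)=\int_a^b\nabla^2L\bigl[(Jv,v^{(n)}),(J\tilde v,\tilde v^{(n)})\bigr]dt,\qquad Q(v)=Q(v,v).$$

Its *Morse index* is the largest dimension of a subspace of $H_0^n(a,b)$ on which it is negative definite. A *Jacobi field* is a solution of $\zeta'=\partial_zX\,\zeta$ along an extremal. It has the form $\zeta=(Jv,\psi)$ and satisfies

$$Q(v,\tilde v)=\bigl[\psi\cdot J\tilde v\bigr]_a^b\qquad\text{for all }\tilde v\in H^n(a,b).\tag{6}$$

**(H2)** One has $0<\tau_-\le\tau(t)\le\tau_+$, and $h(t)=t-\tau(t)$ is nondecreasing and right-continuous on $[0,\infty)$.

This allows sampled measurements with variable transmission times, provided they arrive in order. A *window* is an interval $[a,b]$ with $b\ge0$ and $h(b^-)\le a\le h(b)$, where $h(0^-)=h(0)$. For continuous delays, the windows are the intervals $[t-\tau(t),t]$.

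**(H3)** There is $\Gamma>0$ such that, on every window $[a,b]$ and along every extremal, each Jacobi field with $Jv(b)=0$ satisfies $|\psi(b)|\le\Gamma|Jv(a)|$.

**Theorem 2.** *Assume (H1)–(H3). There are $C,\beta>0$, depending only on $n,M,\mu,\tau_-,\tau_+,\Gamma$, for which the following hold.*

*(a) There is exactly one function $F$ such that every extremal satisfies (1) for all $t\ge0$. It is Lipschitz in its last two arguments, uniformly in $t$, and (1) has a unique global solution for each initial condition.*

*(b) The Morse index takes the same value $\iota$ for all extremals and all windows. One has $\iota=0$ if and only if every extremal minimizes the action on every window, among functions with the same values of $x$ at the endpoints.*

*(c) Every solution of (1) satisfies either (3) or*

$$\liminf_{t\to\infty}e^{-\beta t}D(t)>0.\tag{7}$$

*If $\iota=0$, then (3) always holds, so the extremals are dominant. If $\iota>0$, then (7) holds for some initial conditions arbitrarily close to any given extremal.*

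*(d) If $L$ is a quadratic form in $(x,u)$, the initial conditions satisfying (3) form a subspace of codimension $\iota$.*

*(e) Let $\iota=0$, and assume one of the following:*

- *(i) $n=d=1$;*
- *(ii) there are $C_0>0$ and $\lambda\in[0,\beta)$ such that all Jacobi fields satisfy $|\zeta(s)|\le C_0e^{\lambda(t-s)}|\zeta(t)|$ for $0\le s\le t$.*

*Then, for each solution $y$, there is an extremal $\bar y$ with*

$$\|y-\bar y\|_{H^n(t-\tau(t),\,t)}\le C'e^{-\beta t}D(0),\qquad t\ge0.$$

*Here $C'$ depends on the same data as $C$, and in case (ii) also on $C_0$ and $\lambda$.*

**Remark 3.** The proof shows that, under (H1) and (H2), having (H3) with $\iota=0$ is equivalent to the uniform Jacobi condition: for some $c>0$,

$$Q(v)\ge c\|v\|_{H^n}^2\quad\text{for all extremals, all windows }[a,b]\text{, and all }v\in H_0^n(a,b).\tag{J}$$

**Remark 4.** For $n=1$ and continuous delays, (H3) is necessary for (a). Indeed, if a uniformly Lipschitz $F$ admits all extremals as solutions, then Jacobi fields with $v(b)=0$ satisfy $|v'(b)|\le\operatorname{Lip}(F)|v(a)|$, and $\psi(b)=L_{uu}v'(b)$.

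**Remark 5.** Let $d=1$, let $L$ be a quadratic form with constant coefficients, and let $\tau$ be constant. Denote by $\Pi$ the characteristic polynomial of (4). Then $\Delta/\Pi$ has no zero on the imaginary axis, and exactly $\iota$ zeros in the open right half-plane, counted with multiplicity.

To see this, split each solution into a finite sum of modes with $\operatorname{Re}s\ge0$ and an exponentially decaying remainder. Modulo $\mathcal E$, the flow on these modes has as eigenvalues the zeros of $\Delta/\Pi$ with $\operatorname{Re}s\ge0$. Part (c) excludes imaginary ones, and part (d) counts the others.

### 2.2 Interpolating extremals and the excess of action

Below, $C$ and $c$ denote positive constants that may change from line to line. We use two standard facts.

- *Hadamard's theorem* (see Schwartz, 1969). A $C^1$ map of $\mathbb R^k$ into itself whose derivative has a uniformly bounded inverse is a diffeomorphism. Its inverse is then Lipschitz, with the same bound.
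- *The chain rule* (Serrin and Varberg, 1969). If $f$ is absolutely continuous and $a$ is monotone and Lipschitz, then $f\circ a$ is absolutely continuous and $(f\circ a)'=f'(a)a'$ almost everywhere. The product is read as zero where $a'=0$. Also, $a'=0$ almost everywhere on the preimage of a null set.

Call an interval $[a,b]$ *regular* if the map $z(b)\mapsto(x(a),x(b))$ defined by (4) is a $C^1$ diffeomorphism of $\mathbb R^{2N}$. On a regular interval, any endpoint data are interpolated by exactly one solution of (4). By the implicit function theorem and uniqueness, this solution is locally given by a $C^1$ function of $a$, $b$ and the data.

*Proof of Theorem 2(a).* Consider a Jacobi field on a window $[a,b]$. Subtract from it the Jacobi field equal to $(Jv(b),0)$ at $b$, and apply (H3). This gives

$$|\zeta(b)|\le C\bigl(|Jv(a)|+|Jv(b)|\bigr).$$

By Hadamard's theorem, windows are regular, and the interpolating extremal is a uniformly Lipschitz function of the endpoint data.

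Hence $F(t,x^-,x^+)$ must equal $U(t,z(t))$, where $z$ is the solution of (4) with $x(h(t))=x^-$ and $x(t)=x^+$. This choice has the required property. It is uniformly Lipschitz in $(x^-,x^+)$, and Borel measurable and locally bounded in $t$. Equation (1) is then solved, in the sense of Carathéodory, by steps of length $\tau_-$. ∎

Let $r\mapsto[a(r),b(r)]$ be a family of regular intervals, with $a$ and $b$ nondecreasing and Lipschitz. Let $y$ be any function that is locally of class $H^n$. Denote by $y^r$ the extremal such that $Jy^r=Jy$ at $a(r)$ and $b(r)$, and by $z^r=(x^r,p^r)$ and $u^r$ the associated variables. The *excess of action* is

$$V(r)=\int_{a(r)}^{b(r)}\bigl(L(s,x,u)-L(s,x^r,u^r)\bigr)ds.$$

The Weierstrass function

$$E^r(s)=L(s,x,u)-L(s,x,u^r)-L_u(s,x,u^r)\cdot(u-u^r)$$

satisfies $E^r\ge\frac\mu2|u-u^r|^2$ by (H1).

**Lemma 6.** *The maps $r\mapsto z^r(0)$ and $V$ are locally absolutely continuous. For almost every $r$, the Jacobi field $\zeta^r=\partial_rz^r=(Jv^r,\psi^r)$ satisfies*

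$$Jv^r(a)=a'B\,(u-u^r)(a),\qquad Jv^r(b)=b'B\,(u-u^r)(b),\tag{8}$$

*and*

$$V'=b'E^r(b)-a'E^r(a).\tag{9}$$

*Proof.* Locally, $z^r(0)$ is a $C^1$ function of $(a,b,x(a),x(b))$, which is absolutely continuous in $r$. Differentiating $x^r(a(r))=x(a(r))$ gives

$$Jv^r(a)=a'\,(x-x^r)'(a)=a'B\,(u-u^r)(a).$$

The same computation applies at $b$.

The action of an extremal is a $C^1$ function of $a$, $b$ and $z(0)$, so $V$ is locally absolutely continuous. By (5), the variation of the extremal contributes $-[p^r\cdot Jv^r]_a^b$ to $V'$. Therefore

$$V'=b'\bigl(L(b,x,u)-L(b,x,u^r)\bigr)-a'\bigl(L(a,x,u)-L(a,x,u^r)\bigr)-\bigl[p^r\cdot Jv^r\bigr]_a^b.$$

Substituting (8) and $B^\top p^r=L_u(s,x^r,u^r)$ gives (9). ∎

### 2.3 The Morse index and minimality

**Lemma 7.** *Assume (H1), and suppose that $Q(v)\ge c\|v\|^2_{H^n}$ on $H_0^n(a,b)$ along every extremal. Let $I=[a_1,b_1]\subset[a,b]$, let $(Jv,\psi)$ be a Jacobi field, and let $q$ be the polynomial of degree less than $2n$ with $Jq=Jv$ at $a_1$ and $b_1$. Then*

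$$\|v\|_{H^n(I)}\le(1+M/c)\|q\|_{H^n(I)}.\tag{10}$$

*The inequality of (H3) holds on $I$, with a constant depending only on $n,M,c$ and on positive upper and lower bounds for the length of $I$. In particular, $I$ is regular.*

*Proof.* Extension by zero gives the same coercivity on $I$. Since $v-q\in H_0^n(I)$, identity (6) gives $Q(v,v-q)=0$. Hence, with norms in $H^n(I)$,

$$c\|v-q\|^2\le Q(v-q)=-Q(q,v-q)\le M\|q\|\,\|v-q\|.$$

This proves (10). If $Jv(b_1)=0$, it follows that $\|v\|\le C|Jv(a_1)|$.

Given $\eta\in\mathbb R^N$, apply (6) to the polynomial $\tilde v$ of degree less than $2n$ with $J\tilde v(a_1)=0$ and $J\tilde v(b_1)=\eta$. We obtain $|\psi(b_1)\cdot\eta|\le C|Jv(a_1)|\,|\eta|$, which is the inequality of (H3). Regularity follows as in the proof of part (a). ∎

*Proof of Theorem 2(b).* By (H1), at every point,

$$\nabla^2L[(\xi,\nu),(\xi,\nu)]\ge\tfrac\mu2|\nu|^2-C|\xi|^2.\tag{11}$$

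The map $J:H_0^n\to L^2$ is compact. Thus $Q$ has eigenvalues $\lambda_1\le\lambda_2\le\cdots\to\infty$ relative to $\int|Jv|^2$, and its Morse index is the number of negative ones. After rescaling the window to $[0,1]$, the min–max formula shows that each $\lambda_k$ depends continuously on the window and on $z(0)$.

We claim that $|\lambda_k|\ge c$ uniformly. An eigenfunction $v$ is a critical point of $Q(v)-\lambda_k\int|Jv|^2$. Its Euler–Lagrange equation provides $\zeta=(Jv,\psi)$ with

$$\zeta'=\partial_zX\,\zeta-\lambda_k(0,Jv),\qquad Jv(a)=Jv(b)=0.$$

Let $\zeta_0=(Jv_0,\psi_0)$ be the Jacobi field with $\zeta_0(b)=\zeta(b)$. Variation of constants gives

$$\|\zeta-\zeta_0\|_\infty\le C|\lambda_k|\,\|Jv\|_\infty.$$

The right-hand side also bounds $|Jv_0(a)|$, since $Jv(a)=0$. By (H3), it bounds $\|\zeta_0\|_\infty$ as well, after enlarging $C$. Thus $\|Jv\|_\infty\le C|\lambda_k|\,\|Jv\|_\infty$, which proves the claim.

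The windows form a connected set, being the graph of $h$ with its jumps filled in. Since no eigenvalue vanishes, the index has a constant value $\iota$.

Suppose that $\iota=0$. Then $\lambda_1\ge c$, which together with (11) gives (J). Fix a window $[a,b]$ and any $y\in H^n(a,b)$. By Lemma 7, the intervals $[r,b]$ with $a\le r<b$ are regular. By (9), the excess of action on $[r,b]$ is nonincreasing in $r$.

When $b-r$ is small, (11) and Poincaré's inequality make the action convex on functions with given endpoint data. The interpolating extremal is a critical point by (5), so the excess is nonnegative for such $r$. It is therefore nonnegative at $r=a$, which is the asserted minimality.

Suppose that $\iota>0$. Given an extremal $\bar y$ and a window, choose $v\in H_0^n$ with $Q(v)<0$. By (5) and dominated convergence, the excess of action of $\bar y+\varepsilon v$ is

$$\tfrac12\varepsilon^2Q(v)+o(\varepsilon^2).\tag{12}$$

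This is negative for small $\varepsilon\ne0$, so $\bar y$ is not a minimizer. ∎

Together with Lemma 7, this also proves Remark 3.

### 2.4 Proof of dominance

Label the window $[a,b]$ by $r=a+b-h(0)$. By (H2), this is a bijection from the set of windows onto $[0,\infty)$. The functions $a(r)$ and $b(r)$ are nondecreasing and 1-Lipschitz, and

$$|r-2b(r)|\le\tau_+.\tag{13}$$

Let $r(t)$ be the label of $[h(t),t]$.

Now let $y$ solve (1), and use the notation of Lemma 6 for this family of windows. Equation (1) states that

$$u(t)=u^{r(t)}(t)\quad\text{for almost every }t\ge0.\tag{14}$$

Set $\delta(r)=\|y-y^r\|_{H^n(a(r),b(r))}$. Then

$$D(t)\le\delta(r(t))\le CD(t),\qquad |V(r)|\le\tfrac M2\delta(r)^2.\tag{15}$$

For the upper bound on $\delta$, note that the Lipschitz dependence on endpoint data gives $\|y^r-\bar y\|_{H^n}\le C\|y-\bar y\|_{H^n}$ for every extremal $\bar y$. The bound on $V$ follows from (5) and Taylor's formula.

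**Lemma 8.** *Along every solution, $V$ is nonincreasing, and for almost every $r$,*

$$V'(r)\le-\frac{\mu}{2\Gamma^2}\,\bigl|\zeta^r(b(r))\bigr|^2.\tag{16}$$

*If $r_1\le r_2$ and $s\le b(r_1)\le b(r_2)\le s+4\tau_+$, then*

$$|z^{r_2}(s)-z^{r_1}(s)|^2\le C\bigl(V(r_1)-V(r_2)\bigr).\tag{17}$$

*If $r\ge T:=4\tau_+$, then*

$$\delta(r)^2+\|u-u^r\|^2_{L^\infty(a(r),b(r))}\le C\bigl(V(r-T)-V(r)\bigr).\tag{18}$$

*Proof.* Let $Z$ be the null set consisting of the jump times of $h$ and the times at which (14) fails. If $b(r)\notin Z$, then $u(b)=u^r(b)$. On $b^{-1}(Z)$, one has $b'=0$ almost everywhere. Hence the terms at $b$ in (8) and (9) vanish almost everywhere.

Write $e=(u-u^r)(a)$. By (8) and (H3), $|\zeta^r(b)|\le\Gamma a'|e|$. Since $0\le a'\le1$, identity (9) gives

$$V'\le-\tfrac\mu2a'|e|^2\le-\tfrac\mu2(a'|e|)^2.$$

This proves (16).

Under the assumptions of (17), one has $r_2-r_1\le10\tau_+$, and $|\zeta^r(s)|\le C|\zeta^r(b(r))|$ for $r\in[r_1,r_2]$. Integrate $\partial_rz^r(s)=\zeta^r(s)$, and apply the Cauchy–Schwarz inequality and (16). This gives (17).

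Finally, let $r\ge T$ and $a(r)<s<b(r)$. By (13), $s>0$ and $r-T\le r(s)\le r$. For almost every such $s$, relations (14) and (17) give

$$|u(s)-u^r(s)|^2\le C\,|z^{r(s)}(s)-z^r(s)|^2\le C\bigl(V(r-T)-V(r)\bigr).$$

Poincaré's inequality applied to $y-y^r$ completes the proof of (18). ∎

*Proof of Theorem 2(c).* By (15) and (18), there is $K>0$ such that

$$|V(r)|\le K\bigl(V(r-T)-V(r)\bigr),\qquad r\ge T.\tag{19}$$

Set $\beta=T^{-1}\log(1+1/K)$.

Suppose first that $V(r)\ge0$ for all $r$. Then (19) gives $V(r)\le e^{-\beta T}V(r-T)$, so

$$V(r)\le Ce^{-\beta r}D(0)^2,\qquad r\ge0.\tag{20}$$

Relations (13), (15) and (18) now give (3) whenever $r(t)\ge T$. The remaining times satisfy $t\le3\tau_+$. For those, (3) follows from Gronwall's inequality applied to the two solutions $y$ and $y^0$ of (1).

Suppose instead that $V(r_0)<0$ for some $r_0$. For $r\ge r_0+T$, inequality (19) and monotonicity give

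$$|V(r)|-|V(r-T)|\ge\frac{|V(r)|}K\ge\frac{|V(r-T)|}K.$$

Thus $e^{-\beta r}|V(r)|$ is bounded away from zero for $r\ge r_0$, and (13) and (15) give (7).

If $\iota=0$, part (b) shows that only the first case occurs. If $\iota>0$, the initial conditions used in (12) have $V(0)<0$. ∎

*Proof of Theorem 2(d).* Equation (1) is now linear, and $D(t)$ is a seminorm of the initial condition. By the preceding proof, the initial conditions satisfying (3) form the subspace

$$\mathcal S=\{D(t)\to0\}=\{V(r)\ge0\text{ for all }r\}.$$

The form $V(0)$ is negative definite on a subspace of dimension $\iota$, so $\operatorname{codim}\mathcal S\ge\iota$.

For each $r$, the quantity $V(r)=\frac12Q(y-y^r)$ is a quadratic form of the initial condition, with Morse index at most $\iota$. In any subspace of dimension $\iota+1$, the unit vectors with $V(r)\ge0$ therefore form a nonempty compact set. These sets decrease with $r$, so they have a common point, which lies in $\mathcal S$. Hence $\operatorname{codim}\mathcal S\le\iota$. ∎

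*Proof of Theorem 2(e).* By (3) and (15), it suffices to find a solution $\bar z$ of (4) such that

$$|\bar z(t)-z^{r(t)}(t)|\le Ce^{-\beta t}D(0),\qquad t\ge0.\tag{21}$$

*Case (ii).* By (16) and (20),

$$\int_\rho^{\rho+1}|\zeta^r(b(r))|\,dr\le Ce^{-\beta\rho/2}D(0).$$

For $r\ge r(t)$, one has $|\partial_rz^r(t)|\le C_0e^{\lambda(b(r)-t)}|\zeta^r(b(r))|$. Using (13), we obtain

$$\int_{r(t)}^\infty|\partial_rz^r(t)|\,dr\le Ce^{-\beta t}D(0)\sum_{k\ge0}e^{(\lambda-\beta)k/2}.$$

Thus $z^r$ converges, as $r\to\infty$, to a solution of (4) satisfying (21).

*Case (i).* By (J) and (6), a nonzero Jacobi field on a window with $v(b)=0$ has no zero in $[a,b)$. Consequently,

$$\partial F/\partial x^-=v'(b)/v(a)<0.$$

Fix a large time $t_*$, and set $R=r(t_*)$ and $w=y-y^R$. For $t\ge0$,

$$w'(t)=g_0(t)w(t)-g_1(t)w(h(t)),$$

where $g_0$ and $g_1$ are bounded and $g_1>0$.

We construct a decreasing sequence of zeros of $w$, starting from $s_0=t_*$ and $s_1=h(t_*)$. Suppose that $s_k$ and $s_{k+1}$ are zeros with $h(s_k)\le s_{k+1}<s_k$ and $s_{k+1}\ge0$. An integrating factor shows that $w\circ h$ has zero integral over $(s_{k+1},s_k)$ against a positive weight.

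On that interval, $h$ takes values in $[h(s_{k+1}),h(s_k)]$, and $h<s_{k+1}$ near the left end. Hence $w$ must vanish somewhere on the interval

$$[h(s_{k+1}),h(s_k)]\setminus\{s_{k+1}\}.$$

Let $s_{k+2}$ be such a zero. The resulting sequence has gaps at most $\tau_+$ and satisfies $s_{k+2}\le s_k-\tau_-$. It therefore continues until it becomes negative.

Let $I=[s_{k+1},s_k]$. For a Jacobi field, $|\zeta|\le C(|v|+|v'|)$ pointwise, because $\psi=L_{ux}v+L_{uu}v'$. Thus (10) gives

$$|I|^{1/2}|\zeta(s_k)|\le C\|v\|_{H^1(I)}\le C|I|^{1/2}\left(|v(s_k)|+\frac{|v(s_k)-v(s_{k+1})|}{|I|}\right).$$

By Hadamard's theorem, the state $z(s_k)$ of an extremal is a Lipschitz function of its value at $s_k$ and its mean slope over $I$. The Lipschitz constant does not depend on $|I|$.

The extremals $y^R$ and $y^{r(s_k)}$ agree at $s_k$, and $y^R$ has the same mean slope over $I$ as $y$. If $r(s_k)\ge T$, then (18) and (20) yield

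$$|z^R(s_k)-z^{r(s_k)}(s_k)|\le C\|u-u^{r(s_k)}\|_{L^\infty(I)}\le Ce^{-\beta s_k}D(0).$$

For $0\le t\le t_*-3\tau_+$, choose $s_k\in[t+3\tau_+,t+4\tau_+]$, so that $r(s_k)\ge T$. Transport the last estimate to time $t$ by the flow, and apply (17) and (20). This gives

$$|z^R(t)-z^{r(t)}(t)|\le Ce^{-\beta t}D(0),$$

with $C$ independent of $t_*$. In particular, $z^R(0)$ stays bounded as $t_*\to\infty$. Any limit point defines a solution $\bar z$ satisfying (21). ∎

## 3. Illustrative examples

### 3.1 Multiple roots under time-varying delays

Let $\sigma_0,\theta_1,\dots,\theta_n\in\mathbb R$ and $\Pi(s)=\prod_{k=1}^n\bigl((s-\sigma_0)^2+\theta_k^2\bigr)$. Writing $\hat v$ for the Fourier transform, consider the condition

$$\int_{\mathbb R}\prod_{k=1}^n(\omega^2-\theta_k^2)\,|\hat v(\omega)|^2d\omega>0\quad\text{for all nonzero }v\in H_0^n(0,\tau_+).\tag{22}$$

It holds for every $\tau_+$ when all roots of $\Pi$ have even multiplicity.

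**Corollary 9.** *Assume (22). For each constant $\tau\in(0,\tau_+]$, there are unique real coefficients $a_k(\tau),\alpha_k(\tau)$ in (2) for which $\Delta/\Pi$ is entire. Given $\tau_-\in(0,\tau_+]$, there are $C,\beta>0$ such that, for every delay satisfying (H2), each solution of*

$$y^{(n)}(t)+\sum_{k=0}^{n-1}\Bigl(a_k(\tau(t))\,y^{(k)}(t)+\alpha_k(\tau(t))\,y^{(k)}(t-\tau(t))\Bigr)=0\tag{23}$$

*satisfies*

$$|y(t)-\bar y(t)|\le Ce^{(\sigma_0-\beta)t}\|y\|_{H^n(-\tau(0),0)},\qquad t\ge0,$$

*for some solution $\bar y$ of $\Pi(d/dt)\bar y=0$.*

*Proof.* The substitution $y=e^{\sigma_0t}\tilde y$ reduces the statement to $\sigma_0=0$. Write $\prod_k(\omega^2-\theta_k^2)=\sum_jc_j\omega^{2j}$ and take $L=\frac12\sum_jc_j(y^{(j)})^2$. The extremals are the solutions of $\Pi(d/dt)y=0$.

By (22) and Plancherel's theorem, the first eigenvalue of $Q$ on $(0,\tau_+)$ is positive. Inequality (11) and extension by zero then give (J), with a constant independent of the delay.

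The function $F$ is linear and depends on $t$ only through $\tau(t)$. Theorem 2(a) thus provides the coefficients and identifies (1) with (23). Jacobi fields grow at most polynomially in both time directions, so Theorem 2(e)(ii) applies with $\lambda=\beta/2$. ∎

For constant delays, $\Pi=(s-\sigma_0)^{2n}$ gives the dominance theorem of Mazanti et al. (2021), and $\Pi=((s-\sigma_0)^2+\theta^2)^2$ gives that of Mazanti et al. (2020). Corollary 9 shows that both designs keep their modes and their exponential rate when their formulas are evaluated at the current delay. No slow-variation assumption is needed, and $\tau_+/\tau_-$ may be arbitrarily large.

The doubling of roots also has a counterpart for time-varying systems. Let $\ell y=y^{(n)}-G(t)Jy$, where the $d\times N$ matrix $G$ is bounded and continuous, and take $L=\frac12|\ell y|^2$. Gronwall's inequality gives $\|v\|_{H^n}\le C\|\ell v\|_{L^2}$ on $H_0^n$, so (J) holds. The solutions of $\ell^*\ell y=0$ are therefore dominant in the corresponding equation (1), for every delay satisfying (H2).

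### 3.2 Applications: resonators and nonlinear oscillators

**A resonator at varying frequency.** A delayed resonator (Olgac and Holm-Hansen, 1994) is an absorber whose free motions include the vibration to be cancelled. Mazanti et al. (2020) use double roots at a fixed frequency to reduce its sensitivity to mistuning.

Consider instead a vibration with phase $\varphi\in C^2$, whose frequency $\omega=\varphi'$ stays between two positive bounds. For a constant delay $\tau$, set $\Theta(t)=\varphi(t)-\varphi(t-\tau)$ and

$$a_1=-2\,\frac{\Theta-\sin\Theta\cos\Theta}{\Theta^2-\sin^2\Theta},\qquad a_0=\frac{\Theta^2+\sin^2\Theta}{\Theta^2-\sin^2\Theta},$$

$$\alpha_1=2\,\frac{\Theta\cos\Theta-\sin\Theta}{\Theta^2-\sin^2\Theta},\qquad\alpha_0=-\frac{2\Theta\sin\Theta}{\Theta^2-\sin^2\Theta}.$$

These are the coefficients of Mazanti et al. (2020) for double roots at $\pm i$ and delay $\Theta$. Choose the feedback so that the free absorber obeys

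$$y''+\Bigl(\omega a_1-\frac{\omega'}\omega\Bigr)y'+\omega^2a_0\,y+\omega^2\Bigl(\alpha_1\frac{y'(t-\tau)}{\omega(t-\tau)}+\alpha_0\,y(t-\tau)\Bigr)=0.$$

With $\varphi$ as the independent variable, this is (23) with delay $\Theta$. Assumption (H2) holds because $\varphi(t-\tau)$ is increasing. Hence every solution has the form

$$y=(c_1+c_2\varphi)\cos\varphi+(c_3+c_4\varphi)\sin\varphi+O(e^{-\beta\varphi}),$$

however fast the frequency changes. The four surviving modes span the signals $\cos((1+\varepsilon)\varphi)$ and $\sin((1+\varepsilon)\varphi)$, together with their derivatives in the mistuning $\varepsilon$, at $\varepsilon=0$.

**Nonlinear oscillators.** Consider

$$y''+2\gamma y'+\nabla W(t,y)=0,\qquad y\in\mathbb R^d,\quad\gamma\ge0,\tag{24}$$

where $W$ and its first two derivatives in $y$ are continuous, and $\nabla^2W$ is bounded.

**Corollary 10.** *Assume (H2), $\nabla^2W\le\kappa I$, and*

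$$(\kappa-\gamma^2)\tau_+^2<\pi^2.$$

*Then exactly one first-order equation $y'(t)=F(t,y(t-\tau(t)),y(t))$ admits all solutions of (24). For some $\beta>0$, each of its solutions approaches the set of solutions of (24) at the rate $e^{-(\gamma+\beta)t}$. If $d=1$, it approaches a single solution of (24) at that rate. The constant $\pi^2$ is optimal.*

*Proof.* In the variable $q=e^{\gamma t}y$, equation (24) is the Euler–Lagrange equation of

$$L=\tfrac12|q'|^2+\tfrac12\gamma^2|q|^2-e^{2\gamma t}W(t,e^{-\gamma t}q).$$

This Lagrangian satisfies (H1), and $Q(v)\ge\int\bigl(|v'|^2-(\kappa-\gamma^2)|v|^2\bigr)$. Wirtinger's inequality gives (J), and Theorem 2 applies.

For optimality, take $d=1$, $W=\kappa y^2/2$ and a constant delay, and let $\theta=\sqrt{\kappa-\gamma^2}$. If $\theta\tau=\pi$, the extremals $q(s)=c\sin\theta(s-t)$ share their endpoint values but have different velocities at $t$, so no $F$ exists. If $\pi<\theta\tau<2\pi$, then (H3) holds with $\iota=1$, and Theorem 2(c) shows that the asserted rate fails. ∎

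For the forced pendulum $y''+\omega^2\sin y=f(t)$, with $f$ continuous, the condition reads $\tau_+<\pi/\omega$. A scalar first-order delay equation then reproduces every motion of the pendulum, including rotations, and each of its solutions converges exponentially to one of these motions.

### 3.3 The role of the assumptions

**The variational structure.** For a general differential equation, the absence of conjugate points does not imply dominance. Consider $y''=s_0^2y$ in $\mathbb C\cong\mathbb R^2$, with $s_0=\varepsilon+i\theta$ and $\pi<\theta\tau<2\pi$. For $\varepsilon\ne0$, the two-point problem is uniquely solvable on every interval. The associated delay equation is

$$y'(t)=s_0\coth(s_0\tau)\,y(t)-\frac{s_0}{\sinh(s_0\tau)}\,y(t-\tau).$$

At $\varepsilon=0$, Remark 5 provides an unprescribed root with positive real part. By Hurwitz's theorem, this root persists for small $\varepsilon$.

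**The monotonicity of the delayed time.** Take $n=3$ and $\Pi=s^6$ in Corollary 9. By scaling, the quasipolynomial with delay $\tau$ is $\Delta_\tau(s)=\tau^3s^6g(\tau s)$ for an entire function $g$. By Remark 5, $g$ has no zero in $\operatorname{Re}s\ge0$. Moreover, $s^3g(s)\to1$ at infinity in that half-plane. Choose the continuous argument of $g$ there that vanishes on the positive real axis.

Fix $\lambda$ with $\pi/3<\arg\lambda<\pi/2$. As $\tau$ runs from $0$ to $\infty$, the argument of $g(\tau\lambda)$ runs from $0$ to $-3\arg\lambda<-\pi$. It therefore covers an interval of length $\pi$ while $\tau$ stays in some $[\tau_-,\tau_+]\subset(0,\infty)$.

For each $t$, let $\tau(t)$ be the least value in $[\tau_-,\tau_+]$ with $\operatorname{Re}\bigl(e^{\lambda t}\Delta_\tau(\lambda)\bigr)=0$. This function is lower semicontinuous, hence measurable. Then $\operatorname{Re}e^{\lambda t}$ solves (23) and grows exponentially, although all prescribed modes are polynomials. Thus the monotonicity in (H2) cannot be omitted.

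## 4. Concluding remarks

Under (H1)–(H3), the extremals of a Lagrangian dominate the associated single-delay equation exactly when they minimize the action over a delay interval. The classical MID designs for (2) correspond to Lagrangians that are squares, which explains why they work for every delay. Because the proof does not use characteristic roots, it also covers nonlinear equations, systems, and time-varying or sampled delays.

The result has three limitations. The coefficients require knowledge of the current delay. Convergence to a single extremal, rather than to the set of extremals, is proved only in the two cases of Theorem 2(e). Finally, the resonator result concerns the absorber alone, and its stability when coupled to a primary structure needs a separate analysis.
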